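# On the Approximability of Contrastive Explanations for Random Forests Given a Reference Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-size contrastive explanations for random forests are hard even to approximate. We show that generality removes much of this hardness. Given a reference instance of the desired class, say that a contrastive explanation *extends* to it if the explanation remains valid under every further move towards that instance. For any majority-vote forest with $m$ trees and $M$ leaves, over numerical, Boolean and one-hot encoded attributes, we compute in expected polynomial time a contrastive explanation whose size is within $O(\sqrt m\log^{3/2}M)$ of the smallest one that extends. The output is always valid. It need not itself extend, and this cannot be required unless $\mathsf{NP}\subseteq\mathsf{BPP}$. When the forest computes a monotone function, even through non-monotone trees, the same ratio holds for unrestricted minimum-size contrastive and abductive explanations. Against explanations that extend with a constant fraction of the votes to spare, the ratio becomes logarithmic, which is optimal up to a doubly logarithmic factor unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Without such a margin, a factor $m^{1/4-\varepsilon}$ is unavoidable under the Hypergraph Dense versus Random conjecture.

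## 1 Introduction

A person who receives an unfavourable decision from a classifier usually wants to know what to change. A contrastive explanation answers this question, and a small one is easier to understand and to act upon. For tree-based classifiers, Audemard, Lagniez, Marquis and Szczepanski [4] define such explanations as sets of Boolean conditions of the classifier to be flipped, subject to a domain theory that connects those conditions. They prove that deciding whether an explanation exists is $\mathsf{NP}$-complete for random forests, and they compute minimum-size ones with a MaxSAT solver.

They also argue that size is not the only criterion. An isolated contrastive instance may be an outlier, so an explanation should be *general* enough to cover a population of instances. One would expect this requirement to make computation harder, since merely checking that a region lies inside one class is $\mathsf{coNP}$-complete [3]. The following example shows the kind of generality we have in mind.

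**Example 1.** A bank uses a forest of three trees over income $A_1$ and savings $A_2$, both in thousands of dollars:

$$T_1\equiv(A_1\ge30)\lor\big((A_1\ge20)\land\neg(A_1\ge21)\big),\qquad T_2\equiv(A_2\ge10),\qquad T_3\equiv(A_1\ge20)\land\neg(A_2\ge10).$$

Bob, described by $(18,0)$, is rejected. Carol, described by $(40,15)$, is accepted. Bob's minimum-size explanation flips the single condition $(A_1\ge20)$. This is poor advice, because he is rejected again if his income reaches 21. Raising his income to 30 flips three conditions, and he then stays accepted however much further he moves towards Carol. This last property belongs to the forest as a whole: only $T_1$ supports Bob all along the way, while $T_2$ and $T_3$ take turns.

Our goal is to show that the mere existence of a small explanation of the second kind can be exploited in polynomial time. Let $F$ have $m$ trees and $M$ leaves, let $x$ be the instance to be explained, and let $y$ be a known instance of the desired class. Let $\mathrm{opt}(x,y)$ be the least size of an explanation that remains valid on the way to $y$. Our main result is a randomized algorithm, running in expected polynomial time, that always returns a contrastive explanation of size

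$$O\big(\sqrt m\,\log^{3/2}M\big)\cdot\mathrm{opt}(x,y).$$

Nothing is assumed about the depth of the trees, their monotonicity, the margin of the vote or the way the forest was learned. The numbers of attributes and thresholds affect the ratio only through $\log M$. To our knowledge, no polynomial-time guarantee of this kind was known for arbitrary forests, or even for those that compute a monotone function.

The paper is organized as follows. Section 2 fixes the notation. Section 3 shows that $\mathrm{opt}(x,y)$ is the distance from $x$ to the nearest region of the desired class that covers $y$. Section 4 presents the main algorithm, a logarithmic ratio under a margin, and consequences for populations and monotone classifiers. Section 5 shows that the assumptions are needed and gives lower bounds on the ratios. Section 6 discusses related work. All proofs are gathered in a final appendix.

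## 2 Preliminaries

**Forests and domain theories.** We use the setting of [4]. A random forest $F=\{T_1,\dots,T_m\}$ consists of binary decision trees with leaves labelled 0 or 1. It outputs 1 when more than half of its trees do. Its nodes test Boolean attributes, conditions $(A_i\ge a)$ on numerical attributes, or conditions $(A_i=a)$ on categorical ones. The domain theory $\Sigma$ contains the clauses

- $(A_i\ge a')\Rightarrow(A_i\ge a)$ for $a<a'$, and
- $\neg(A_i=a)\lor\neg(A_i=a')$ for $a\ne a'$,

over the conditions occurring in $F$. An *instance* is a truth assignment to those conditions that satisfies $\Sigma$. The set of literals true in an instance $x$ is denoted $t_x$.

Let $M$ be the total number of leaves and $N=M/m$ the mean number per tree. Logarithms are in base 2, and

$$L=\lceil\log 4N\rceil,\qquad D=\lceil\log 4M\rceil .$$

**Explanations.** For $c\subseteq t_x$, let $x_c$ be obtained from $x$ by flipping the conditions in $c$. The set $c$ is a *contrastive explanation* for $x$ if $x_c$ satisfies $\Sigma$ and $F(x_c)\neq F(x)$. A set $t\subseteq t_x$ is an *abductive explanation* for $x$ if every instance satisfying $t$ is classified like $x$.

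Conditions may carry nonnegative integer weights $w$, written in binary. Unit weights give the *size* of an explanation. For any vector $z$ and set $S$ of indices, $z(S)$ stands for $\sum_{e\in S}z_e$.

**Votes.** Once $x$ is fixed, $V(v)$ denotes the number of trees that vote, on instance $v$, for the class opposite to $F(x)$. There is an integer $\theta\ge1$ such that $F(v)\ne F(x)$ if and only if $V(v)\ge\theta$. Such an instance is called *positive*, and the others *negative*.

## 3 Explanations That Extend to a Reference Instance

For two instances $v$ and $y$, let $[v,y]$ be the set of instances that satisfy $t_v\cap t_y$. These are the instances lying between $v$ and $y$.

**Definition 1.** Let $y$ be a positive instance and $\Gamma\ge1$ an integer. A contrastive explanation $c$ for $x$ *extends to $y$ with margin $\Gamma$* if $x_c\in[x,y]$ and

$$V(v)\ge\theta-1+\Gamma\quad\text{for every }v\in[x_c,y].$$

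The least weight of such an explanation is denoted $\mathrm{opt}_\Gamma(x,y)$. When $\Gamma=1$, we say that $c$ *extends to $y$* and write $\mathrm{opt}(x,y)$.

Margin 1 only asks that the instances of $[x_c,y]$ be positive. Since $t_x\setminus t_y$ extends to $y$, the value $\mathrm{opt}(x,y)$ is finite. For Bob and Carol it equals 3.

The same value can be described in terms of the instances that an explanation covers. Call a term $g$ a *positive region* if every instance satisfying $g$ is positive. Its *distance* from $x$ is the least weight of a set $c\subseteq t_x$ such that $x_c$ satisfies $g\land\Sigma$.

**Proposition 1.** *For every positive instance $y$, $\mathrm{opt}(x,y)$ is the least distance from $x$ of a positive region satisfied by $y$.*

Thus, comparing an algorithm with $\mathrm{opt}(x,y)$ amounts to comparing it with every valid rule that is general enough to cover $y$.

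**Moves.** We call the elements of $E=t_x\setminus t_y$ *steps*. The steps of each attribute form a *chain*. For a numerical attribute, they are ordered as the thresholds are met when going from $x$ to $y$. A Boolean attribute has at most one step. A categorical attribute has at most two: leaving the value of $x$, then taking the value of $y$.

A *move* is a subset of $E$ that consists of a prefix of each chain. The map $u\mapsto x_u$ is a bijection from moves onto $[x,y]$, and we write $V(u)$ for $V(x_u)$. Moves are closed under union, and positive moves are contrastive explanations. A move $s$ extends to $y$ with margin $\Gamma$ exactly when

$$V(u\cup s)\ge\theta-1+\Gamma\quad\text{for every move }u.\tag{1}$$

To count modified attributes instead of flipped conditions, give weight 1 to the first step of each chain and weight 0 to the others.

## 4 Computing Small Contrastive Explanations

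**Changing the vote count.** We start with a problem that can be solved exactly.

**Proposition 2.** *Given a move $R$ and nonnegative rational weights on $E\setminus R$, one can find in polynomial time a move $u\supseteq R$ with $V(u)\ne V(R)$ that minimizes the weight of $u\setminus R$, or decide that there is none.*

This seems far from what is needed. The count may change by a single vote, and it may change in the wrong direction. We will see that both directions are useful.

**Explanations with a margin.** Our algorithms maintain a fractional guess $z$ of an optimal move $s$, and round it to a move $R$. If a move $u\supseteq R$ lacks many votes, then (1) shows that $s$ must divert $u$ from its leaf in many trees. This is a linear inequality on $s$, and the rounding is designed so that $z$ violates it. The guess can then be corrected by the ellipsoid method.

This argument also allows the output to be tested. An *auditor* is a procedure that, given a positive move $R$, either accepts it or returns a negative move containing $R$.

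**Proposition 3.** *Given $F$, $x$, $w$, a positive instance $y$, an integer $\Gamma$ with $\mathrm{opt}_\Gamma(x,y)<\infty$ and an auditor, one can compute a contrastive explanation accepted by the auditor, of weight at most*

$$32\,\frac m\Gamma\,L\cdot\mathrm{opt}_\Gamma(x,y).$$

*The expected running time is polynomial, counting each call to the auditor as one operation.*

With the auditor that always accepts, a margin of a constant fraction of the trees gives the ratio $O(\log N)$. With a SAT solver as auditor, the output itself extends to $y$, after polynomially many SAT calls.

**Explanations without a margin.** For $\Gamma=1$, the ratio above is linear in $m$. Our main result reduces it to about $\sqrt m$.

**Proposition 4 (main result).** *Given $F$, $x$, $w$ and a positive instance $y$, one can compute in expected polynomial time a contrastive explanation for $x$ of weight at most*

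$$2^{13}\,D\sqrt{mL}\cdot\mathrm{opt}(x,y).$$

*The ratio is $O(\sqrt m\log^{3/2}M)$. Randomness affects neither the validity of the output nor the bound on its weight.*

Here is the idea, ignoring logarithmic factors. We round $z$ at $\sqrt m$ times its cost. A move containing $R$ that lacks $\sqrt m$ votes then refutes $z$. So we may assume that $R$ lacks fewer votes, and it suffices to shift the count by $\sqrt m$ *in either direction*: an upward shift gives an explanation, and a downward shift refutes $z$.

Proposition 2 and linear programming duality either refute $z$ or provide a family of changes, with little overlap, that all push the count the same way. The difficulty is that these changes may cancel when they are combined. We apply each one independently, with probability proportional to a parameter $\zeta$. The expected count is then a polynomial in $\zeta$ with a large derivative at 0. Its degree may be high, but we show that its modulus is at most $4M$ on the complex unit disc. This forces it to vary substantially on the real segment $[0,1/2]$.

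**Populations and monotone classifiers.** A reference instance need not be chosen by hand. Running the algorithm for every positive instance of a dataset gives a guarantee against all positive regions that cover at least one of them. Sampling gives the same for a population.

**Proposition 5.** *Let $\mu$ be any distribution over instances and let $0<\eta,\delta<1$. Suppose that some positive region of probability at least $\eta$ lies at distance $r$ from $x$. From $\lceil\eta^{-1}\ln(1/\delta)\rceil$ independent samples of $\mu$, one can compute, with probability at least $1-\delta$, a contrastive explanation of weight $O(\sqrt m\log^{3/2}M)\cdot r$. The expected time is polynomial in the size of the input, samples included.*

For monotone classifiers, the restriction to explanations that extend disappears. A forest over numerical and Boolean attributes is *monotone* if $F(v)\le F(v')$ for all instances $v\le v'$, compared condition by condition. Neither its trees nor its vote count need be monotone.

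**Proposition 6.** *For non-constant monotone forests, minimum-size contrastive explanations and minimum-size abductive explanations can both be approximated within $O(\sqrt m\log^{3/2}M)$ in expected polynomial time.*

## 5 On the Limits of Approximation

Proposition 4 has three restrictions: $y$ must be supplied, the comparison is with explanations that extend to $y$, and the output need not extend to $y$. The first is necessary, because every contrastive explanation $c$ extends to $x_c$, while deciding whether one exists is $\mathsf{NP}$-hard [4, Proposition 3]. The other two are necessary as well.

**Proposition 7.** *Fix $a\ge0$ and $0<\varepsilon<1$, and let $\rho=m^aM^{1-\varepsilon}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, neither of the following can be computed in expected polynomial time from $F$, $x$ and a positive instance $y$, even with unit weights:*

1. *a contrastive explanation whose size is at most $\rho$ times the minimum size of a contrastive explanation;*
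2. *an explanation that extends to $y$ and has size at most $\rho\cdot\mathrm{opt}(x,y)$.*

Next, the logarithmic ratio of Proposition 3 is nearly optimal.

**Proposition 8.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there are arbitrarily large constants $N_0$ for which no expected polynomial-time algorithm always finds a contrastive explanation of size at most*

$$\frac{\log N_0}{64\log\log N_0}\cdot\mathrm{opt}_\Gamma(x,y).$$

*This holds for unit weights, monotone trees, $N\le N_0$ and $\Gamma\ge m/5$.*

Finally, some power of $m$ appears to be needed when there is no margin. The Minimum $k$-Union problem asks for $k$ sets, among $p$ given ones, whose union is as small as possible.

**Proposition 9.** *A $\rho(m)$-approximation of minimum-size contrastive explanations for monotone forests yields a $\rho(2p-1)$-approximation for Minimum $k$-Union.*

Chlamtáč, Dinitz and Makarychev [13] show that their Hypergraph Dense versus Random conjecture rules out the ratio $p^{1/4-\varepsilon}$ for that problem, for every $\varepsilon>0$. Their sets have constant size, so the resulting trees do too. Under this conjecture, taken for randomized algorithms, the best exponent of $m$ in Propositions 4 and 6 lies between $1/4$ and $1/2$. We do not determine it.

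## 6 Other Related Work

Exact approaches to contrastive explanations for forests rely on MaxSAT [4], integer or constraint programming [14, 23, 17], or compilation [16]. They take exponential time in the worst case. Hardness results, including parameterized and inapproximability results, can be found in [2, 5]. Known instances guide the heuristics of [8, 10], and regions of counterfactuals are computed by robust optimization in [20]. These works give no polynomial-time approximation ratio of the kind obtained here.

For monotone classifiers, subset-minimal explanations can be found in polynomial time [21], but they may be far from minimum size. Blanc et al. [6] find optimal counterfactuals for monotone black boxes, with a number of queries exponential in the size of the optimum. Proposition 6 uses the trees to obtain polynomial time, at the price of approximation.

The majoritary reasons of [3] certify a region by a fixed majority of trees, each of which is constant on it. As observed there, they can be much larger than sufficient reasons. For instance, let $H=a_1\land\dots\land a_K$ and $F=\{b,H,\neg H\}$, with $x$ all false and $y$ all true. Then $\mathrm{opt}(x,y)=1$, whereas a region covering $y$ and certified tree by tree lies at distance $K+1$. Even optimal certificates of that kind would therefore not yield Proposition 4. Likewise, the ratios $O(\sqrt p)$ [12] and $O(p^{1/4+\varepsilon})$ [13] for Minimum $k$-Union concern sums of monotone conjunctions, in which nothing cancels. The second is better than ours in that special case.

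Several tools are borrowed. Using a failed rounding as a separation oracle goes back to Carr et al. [9]. Inequality (3) below is related to randomized certificate complexity [1]. Proposition 2 combines the identity test of Raz and Shpilka [24] with minimum-weight bases, as used in [7]. Turning many small changes into a large one through Markov's inequality for polynomials is an idea of Nisan and Szegedy [22]. It was developed for fractional packings in [19] and for sparse polynomials in [18]. The vote count of a deep forest has neither low degree nor few monomials, and Lemma 3 below takes the place of those assumptions.

## 7 Conclusion

Generality was proposed in [4] as a criterion for the quality of contrastive explanations. We have shown that it also has computational value. If a positive region covers a known instance, then a contrastive explanation within $O(\sqrt m\log^{3/2}M)$ of its distance can be found in expected polynomial time. Against arbitrary contrastive instances, no comparable guarantee is possible unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

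These results are theoretical. The constants are large, the algorithms use the ellipsoid method, and we have not implemented them. Finding the right exponent of $m$ and obtaining a practical version of the algorithm are the main remaining questions.

## Proofs

We discard the leaves that no move reaches. Every other leaf $\ell$ is described by two sets of steps $P_\ell$ and $Q_\ell$, read from its path: a move $u$ reaches $\ell$ if and only if

$$P_\ell\subseteq u\quad\text{and}\quad Q_\ell\cap u=\emptyset .$$

Since moves consist of prefixes, we keep in $Q_\ell$ only its earliest step on each chain. Thus $Q_\ell$ has at most one step per chain. The leaf of $T_j$ reached by $u$ is denoted $\ell_j(u)$, and $\chi_s$ is the indicator vector of a move $s$.

### Proof of Proposition 1

If $c$ extends to $y$, then $t_{x_c}\cap t_y$ is a positive region, satisfied by $y$, at distance at most $w(c)$.

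Conversely, let $g$ be a positive region satisfied by $y$, and let $v$ be an instance realizing its distance. Let $v'$ be the coordinatewise majority of $x$, $y$ and $v$. Each clause of $\Sigma$ has two literals, one of which holds in two of these three instances, so $v'$ satisfies $\Sigma$. Moreover, $v'\in[x,y]$, and $v'$ differs from $x$ only where $v$ does. Finally, $v'$ satisfies $g$ because $v$ and $y$ do. Hence every instance of $[v',y]$ satisfies $g$. So $t_x\setminus t_{v'}$ extends to $y$, and its weight is at most the distance of $g$. ∎

### Proof of Proposition 2

Let $E_1,\dots,E_d$ be the chains. A move containing $R$ is a tuple $(u_1,\dots,u_d)$, where $u_i$ is a prefix of $E_i$ containing $R\cap E_i$. The cost of a partial tuple is the weight of its steps outside $R$.

Define a 0/1 vector $\phi_i(u_i)$ with one coordinate per leaf, plus an extra coordinate that is always 1. Coordinate $\ell$ equals 1 if $P_\ell\cap E_i\subseteq u_i$ and $Q_\ell\cap u_i=\emptyset$. Let $\phi(u_1,\dots,u_i)$ be the coordinatewise product of $\phi_1(u_1),\dots,\phi_i(u_i)$. For a full tuple $u$, the vector $\phi(u)$ indicates the leaves reached. Hence $V(u)-V(R)=a\cdot\phi(u)$ for a fixed vector $a$.

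Let $\mathcal S_0$ contain the empty tuple. To build $\mathcal S_i$, extend the tuples of $\mathcal S_{i-1}$ by every possible $u_i$, and scan these candidates by nondecreasing cost. Keep a candidate if its vector is outside the rational span of the vectors already kept. Then $|\mathcal S_i|\le M+1$, so the construction takes polynomial time.

We claim that the vector of any tuple of length $i$ is a linear combination of vectors of tuples of $\mathcal S_i$ of no greater cost. This is clear for $i=0$. For the induction, take such a combination for $(u_1,\dots,u_{i-1})$ and multiply it coordinatewise by $\phi_i(u_i)$. This expresses $\phi(u_1,\dots,u_i)$ through candidates of no greater cost. Each candidate is in turn spanned by kept tuples of no greater cost, which proves the claim.

Consequently, if $a\cdot\phi(u)\neq0$, then $a\cdot\phi(u')\ne0$ for some $u'\in\mathcal S_d$ of no greater cost. It suffices to inspect $\mathcal S_d$. ∎

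### Two lemmas for Propositions 3 and 4

Fix $\Gamma$ such that $\mathrm{opt}_\Gamma=\mathrm{opt}_\Gamma(x,y)$ is finite. For an integer $r\ge1$, let

$$K_r=\{z\in[0,2]^E:\ z\text{ is nonincreasing along each chain and }w\cdot z\le2r\}.$$

A *cut* is an inequality $a\cdot z\ge b$, with $a\ge0$, that holds at $\chi_s$ for every move $s$ satisfying (1). A move is *acceptable* if it is positive and the auditor, when there is one, accepts it.

**Lemma 1.** *Suppose that a procedure, given $r$ and a rational $z\in K_r$, returns in expected polynomial time either an acceptable move of weight at most $\beta r$ or a cut violated by $z$. Then an acceptable move of weight at most $2\beta\,\mathrm{opt}_\Gamma$ can be found in expected polynomial time.*

*Proof.* First test the union of all moves of weight 0, and return it if it is acceptable. This succeeds when $\mathrm{opt}_\Gamma=0$, since every move containing that union is then positive. So assume $\mathrm{opt}_\Gamma\ge1$. Let $n=|E|$ and $\sigma=1/w(E)$.

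We use the central-cut ellipsoid method [15, Theorem 3.2.1]. Given $\tau>0$, it queries polynomially many rational points of polynomial size, where the polynomials are in $n$ and $\log(1/\tau)$. If every query is answered by a hyperplane separating it from a closed convex set $K\subseteq[0,2]^n$, the method ends with an ellipsoid of volume at most $\tau$ that contains $K$.

For $r=1,2,4,\dots$, run this method with $\tau=\sigma^n/(2\,n!)$, where $K$ is the set of points of $K_r$ that satisfy all cuts. A query outside $K_r$ is separated by a defining inequality of $K_r$. A query inside $K_r$ is passed to the procedure. We stop as soon as a move is returned.

Suppose that $r\ge\mathrm{opt}_\Gamma$, and let $s$ be optimal. For every $\xi\in[0,\sigma]^E$ that is nonincreasing along the chains, $\chi_s+\xi$ lies in $K_r$, since its weight is at most $r+1$. It satisfies all cuts, since their coefficients are nonnegative. So $K$ has volume at least $\sigma^n/n!>\tau$, and this run must return a move. We therefore stop with $r<2\,\mathrm{opt}_\Gamma$. ∎

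**Lemma 2.** *Given a rational $z\in K_r$ and an integer $\alpha\ge1$, one can find in expected polynomial time a move $R$ with the following properties. Call a leaf $\ell$ live if $Q_\ell\cap R=\emptyset$.*

*(a) $w(R)\le8\alpha r$, and $\alpha z_e<1$ for every step $e\notin R$.*

*(b) $\sum_{\ell\text{ live}}\exp(\alpha z(Q_\ell))\le4M$.*

*(c) From any move $u\supseteq R$ with $\theta-1+\Gamma-V(u)>mL/\alpha$, one obtains a cut violated by $z$.*

*Proof.* Independently for each chain, draw $\xi$ uniformly in $(0,1]$ and put in $R$ the steps $e$ of that chain with $\alpha z_e\ge\xi$. This selects a prefix, with rational probabilities, and $\Pr[e\in R]=\min(1,\alpha z_e)$. Hence $\mathbb E\,w(R)\le2\alpha r$, and the second part of (a) always holds.

The steps of $Q_\ell$ lie on distinct chains, so $\ell$ is live with probability

$$\nu_\ell=\prod_{e\in Q_\ell}\big(1-\min(1,\alpha z_e)\big)\le\exp(-\alpha z(Q_\ell)).$$

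The rational number $\Phi=\sum_{\ell\text{ live}}1/\nu_\ell$ has expectation at most $M$. With probability at least $1/2$, both $w(R)\le8\alpha r$ and $\Phi\le4M$ hold. Repeating until they do gives (a) and (b).

Let $u\supseteq R$ be a move. The $m$ leaves $\ell_j(u)$ are live. By convexity and (b),

$$\exp\Big(\frac\alpha m\sum_jz(Q_{\ell_j(u)})\Big)\le\frac1m\sum_j\exp\big(\alpha z(Q_{\ell_j(u)})\big)\le4N,$$

so that

$$\sum_jz(Q_{\ell_j(u)})\le\frac{mL}\alpha.\tag{2}$$

Now let $s$ satisfy (1). At least $\theta-1+\Gamma-V(u)$ trees send $u$ and $u\cup s$ to different leaves. For each such tree $T_j$ we have $P_{\ell_j(u)}\subseteq u\cup s$, so $s$ must meet $Q_{\ell_j(u)}$. Therefore

$$\sum_j\chi_s(Q_{\ell_j(u)})\ge\theta-1+\Gamma-V(u).\tag{3}$$

This defines a cut. Under the assumption of (c), (2) shows that $z$ violates it. ∎

### Proof of Proposition 3

Take $\alpha=\lfloor mL/\Gamma\rfloor+1$. Then $\Gamma>mL/\alpha$, and $\alpha\le2mL/\Gamma$ because $\Gamma\le m$. Given $z\in K_r$, compute $R$ by Lemma 2. If $R$ is acceptable, return it. Otherwise we have a negative move $u\supseteq R$, namely $R$ itself or the auditor's answer. Since $\theta-1+\Gamma-V(u)\ge\Gamma$, Lemma 2(c) gives a violated cut. Lemma 1 with $\beta=8\alpha$ concludes the proof. ∎

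### Two lemmas for Proposition 4

**Lemma 3.** *Let $\mathcal C$ be a finite family of nonempty sets, with numbers $p_B\ge0$ such that $\sum_{B\ni e}p_B\le1/2$ for every element $e$. For $\zeta\in[0,1]$, select each $B\in\mathcal C$ independently with probability $\zeta p_B$. Let $\kappa_{P,\mathcal C}(\zeta)$ be the probability that the selected sets cover a finite set $P$. This polynomial satisfies $|\kappa_{P,\mathcal C}(\zeta)|\le1$ for every complex $\zeta$ with $|\zeta|\le1$.*

*Proof.* We use induction on $|P|$, for all families at once. If $P$ is empty, the polynomial is 1. Otherwise, pick $e\in P$. Let $B_1,\dots,B_k$ be the sets containing $e$, and write $p_i$ for $p_{B_i}$. Splitting according to the first of them that is selected gives

$$\kappa_{P,\mathcal C}(\zeta)=\sum_{i=1}^k\zeta p_i\prod_{j<i}(1-\zeta p_j)\cdot\kappa_{P\setminus B_i,\ \mathcal C\setminus\{B_1,\dots,B_i\}}(\zeta).$$

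This identity between polynomials holds on $[0,1]$, hence on $\mathbb C$. For $|\zeta|\le1$, the induction hypothesis gives

$$|\kappa_{P,\mathcal C}(\zeta)|\le\sum_{i=1}^kp_i\prod_{j<i}(1+p_j)=\prod_{i=1}^k(1+p_i)-1\le\exp(1/2)-1<1.\qquad∎$$

**Lemma 4.** *Let $h$ be a real polynomial with $|h|\le2^D$ on the complex unit disc, and let $Z=\{j/(8D^2):j=0,\dots,4D^2\}$. Some $\zeta\in Z$ satisfies*

$$|h(\zeta)-h(0)|\ge\frac{|h'(0)|}{8D^2}-1.$$

*Proof.* By Cauchy's estimate, every coefficient of $h$ has modulus at most $2^D$. Let $g$ consist of the terms of $h$ of degrees $1,\dots,D$. On $[0,1/2]$,

$$|h-h(0)-g|\le2^D\sum_{j>D}2^{-j}=1.$$

Let $G$ be the maximum of $|g|$ on $[0,1/2]$. Markov's inequality for polynomials states that a real polynomial of degree at most $D$, bounded by $G$ on an interval of length $\lambda$, has derivative bounded by $2D^2G/\lambda$ there. Thus $|g'|\le4D^2G$ on $[0,1/2]$. In particular, $G\ge|h'(0)|/(4D^2)$. A point where $|g|=G$ lies within $1/(16D^2)$ of some $\zeta\in Z$, so $|g(\zeta)|\ge3G/4$. The claim follows. ∎

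### Proof of Proposition 4

Here $\Gamma=1$ and there is no auditor. If $mL\le D^2$, Proposition 3 already gives the ratio $32mL\le32D\sqrt{mL}$. So assume $mL>D^2$, and set

$$\Delta=\lceil\sqrt{mL}/D\rceil,\qquad\alpha=128D^2\Delta .$$

Then $\Delta>mL/\alpha$ and $\alpha\le256D\sqrt{mL}$. We describe a procedure for Lemma 1 with $\beta=16\alpha$. The resulting ratio is $32\alpha\le2^{13}D\sqrt{mL}$.

*Step 1: rounding.* Given $z\in K_r$, compute $R$ by Lemma 2. By part (c),

$$\text{every move }u\supseteq R\text{ with }V(u)\le\theta-\Delta\text{ yields a violated cut.}\tag{4}$$

If $R$ is positive, return it. If $V(R)\le\theta-\Delta$, return the cut. From now on,

$$\theta-\Delta<V(R)<\theta.\tag{5}$$

*Step 2: packing changes of the vote count.* A *block* is a set $B\subseteq E\setminus R$ such that $R\cup B$ is a move and $V(R\cup B)\ne V(R)$. Blocks are nonempty. For every move $s$ that extends to $y$, the set $s\setminus R$ is a block, by (1) and (5). Consider the dual pair of linear programs

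$$\min\Big\{\sum_{e\notin R}\lambda_ez_e:\ \lambda\ge0,\ \lambda(B)\ge1\text{ for every block }B\Big\},$$

$$\max\Big\{\sum_B\pi_B:\ \pi\ge0,\ \sum_{B\ni e}\pi_B\le z_e\text{ for every }e\notin R\Big\}.$$

Proposition 2 is a polynomial-time separation oracle for the first program. By the equivalence of separation and optimization [15, Theorem 6.4.9 and Lemma 6.5.15], optimal solutions of both programs can be computed in polynomial time, with $\pi$ of polynomial support.

If their common value is below 1, then $\sum_{e\notin R}\lambda_ez_e\ge1$ is a cut violated by $z$, and we return it. Otherwise, scale $\pi$ down to total mass 1. Since $\sum_B\pi_Bw(B)\le w\cdot z\le2r$, the blocks of weight at most $4r$ have mass at least $1/2$. Divide them according to the sign of $V(R\cup B)-V(R)$, and let $\mathcal B$ be a class of mass at least $1/4$, restricted to the support of $\pi$.

Put $p_B=\alpha\pi_B/2$ for $B\in\mathcal B$. Using Lemma 2(a), we have

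$$\frac\alpha8\le\sum_{B\in\mathcal B}p_B\le\frac\alpha2,\qquad\sum_{B\in\mathcal B,\ B\ni e}p_B\le\frac{\alpha z_e}2<\frac12\quad(e\notin R).\tag{6}$$

*Step 3: the changes cannot all cancel.* For $\zeta\in[0,1]$, select each $B\in\mathcal B$ independently with probability $\zeta p_B$. Let $u_\zeta$ be the union of $R$ and the selected blocks. It is a union of moves, hence a move. The function $h(\zeta)=\mathbb E\,V(u_\zeta)$ is a polynomial, with

$$h(0)=V(R),\qquad h'(0)=\sum_{B\in\mathcal B}p_B\big(V(R\cup B)-V(R)\big).$$

The differences in this sum are nonzero integers of the same sign, so $|h'(0)|\ge\alpha/8$.

Let $q_\ell(\zeta)$ be the probability that $u_\zeta$ reaches the leaf $\ell$. It is 0 if $\ell$ is not live. If $\ell$ is live, let $\mathcal C_\ell$ be the family of blocks of $\mathcal B$ that are disjoint from $Q_\ell$. The leaf is reached exactly when no block outside $\mathcal C_\ell$ is selected and the selected blocks of $\mathcal C_\ell$ cover $P_\ell\setminus R$. These two events are independent, so

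$$q_\ell(\zeta)=\kappa_{P_\ell\setminus R,\ \mathcal C_\ell}(\zeta)\prod_{B\in\mathcal B\setminus\mathcal C_\ell}(1-\zeta p_B).$$

For complex $\zeta$ with $|\zeta|\le1$, Lemma 3 and (6) give

$$|q_\ell(\zeta)|\le\exp\Big(\sum_{e\in Q_\ell}\ \sum_{B\in\mathcal B,\ B\ni e}p_B\Big)\le\exp(\alpha z(Q_\ell)).$$

The polynomial $h$ is the sum of $q_\ell$ over the leaves labelled with the desired class. By Lemma 2(b), $|h|\le4M\le2^D$ on the unit disc. Lemma 4 therefore provides $\zeta^*\in Z$ with

$$|h(\zeta^*)-V(R)|\ge\frac{\alpha}{64D^2}-1=2\Delta-1\ge\Delta .$$

*Step 4: sampling.* The variable $Y=|V(u_{\zeta^*})-V(R)|$ is an integer between 0 and $m$, and $\mathbb EY\ge\Delta$. Since $\mathbb EY\le\Delta-1+m\Pr[Y\ge\Delta]$, we get $\Pr[Y\ge\Delta]\ge1/m$.

Let $X$ be the number of selected blocks. By (6), $\mathbb E\,2^X\le\exp(\alpha/2)\le2^\alpha$. As $\alpha\ge D$,

$$\Pr[X>2\alpha]\le2^{-\alpha}\le\frac1{4m}.$$

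Draw $\zeta$ uniformly from $Z$, then draw $u=u_\zeta$. Repeat until at most $2\alpha$ blocks are selected and $|V(u)-V(R)|\ge\Delta$. Each trial succeeds with probability at least $1/(2m|Z|)$, so the expected time is polynomial. There are two cases.

- If $V(u)\ge V(R)+\Delta$, then $u$ is positive by (5), and $w(u)\le8\alpha r+2\alpha\cdot4r=16\alpha r$. Return $u$.
- If $V(u)\le V(R)-\Delta$, then $V(u)\le\theta-\Delta$ by (5). Return the cut given by (4).

This is the procedure required by Lemma 1. ∎

### Proof of Proposition 5

Fix a region as in the statement. The probability that no sample satisfies it is at most $\delta$. Apply Proposition 4 to each positive sample and return the lightest result. If some sample $y$ satisfies the region, then $\mathrm{opt}(x,y)\le r$ by Proposition 1. ∎

### Proof of Proposition 6

Let $\bot$ and $\top$ be the instances in which all conditions are false and true, respectively. Then $F(\bot)=0$ and $F(\top)=1$. In each part below, the other class is handled by reversing the order.

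*Contrastive explanations.* Let $F(x)=0$, and let $c$ be a minimum-size contrastive explanation. The coordinatewise maximum of $x$ and $x_c$ is an instance, and it differs from $x$ in at most $|c|$ conditions. All instances above it have class 1. Hence $\mathrm{opt}(x,\top)=|c|$, and Proposition 4 applies with $y=\top$.

*Abductive explanations.* Let $F(y)=1$. Take $x=\bot$, and give weight 1 to the first step of each chain and 0 to the others. Let $t$ be an abductive explanation for $y$, and let $v$ be the least instance satisfying the positive literals of $t$. Then $v\le y$, so $v$ also satisfies the negative literals of $t$. Hence $F(v)=1$. The corresponding move extends to $y$ by monotonicity, and its weight is at most $|t|$. So $\mathrm{opt}(\bot,y)\le|t|$.

Conversely, let $u$ be the move returned by Proposition 4. For each chain that $u$ meets, take the strongest condition that $u$ makes true. These $w(u)$ conditions hold in $y$, and every instance satisfying them lies above $x_u$. They form an abductive explanation for $y$ of the required size. ∎

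### Simulating weights

The next two reductions build a forest over Boolean attributes $b$ with positive, polynomially bounded weights $w_b$. It contains a constant tree, $x$ is all false, and $y$ is all true.

To return to unit weights, replace each $b$ by the condition $(A_b\ge w_b)$ on a new numerical attribute. Replace one constant tree by a tree with the same constant output that tests all the conditions $(A_b\ge j)$, for $1\le j\le w_b$, along a single path. This adds $\sum_bw_b$ leaves. Because of $\Sigma$, making $b$ true now takes exactly $w_b$ flips. Fewer flips on $A_b$ change no vote.

### Proof of Proposition 7

Let $\psi$ be a 3-CNF formula with $p$ clauses over $b_1,\dots,b_n$. We may assume that the all-false assignment falsifies $\psi$. Let $b^*$ be a new attribute of weight $K$. Both forests below have $m=2p+1$ and $\theta=p+1$, and they have $M=O(p+nK)$ once weights are simulated. We can therefore choose $K$, polynomial in $n+p$, such that $K>n\rho$.

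1. Give weight 1 to each $b_i$. Take one tree per clause, $p$ trees computing $b^*$, and one constant tree 1. Then $F\equiv\psi\lor b^*$. If $\psi$ is satisfiable, some explanation has size at most $n$. Otherwise every explanation has size at least $K$. The output thus has size below $K$ if and only if $\psi$ is satisfiable.

2. Give weight $K$ to each $b_i$, and add an attribute $b_0$ of weight 1. Take a tree for $b_0\land\neg C$ for each clause $C$, a tree for $b_0\land b^*$, and $p$ constant trees 1. Then $F\equiv b_0\land(\neg\psi\lor b^*)$. If $\psi$ is unsatisfiable, then $\mathrm{opt}(x,y)=1$. Suppose instead that $\psi$ is satisfiable. An explanation of size below $K$ makes none of $b_1,\dots,b_n,b^*$ true. It can be continued to a model of $\psi\land\neg b^*$, so it does not extend to $y$. The output thus has size below $K$ if and only if $\psi$ is unsatisfiable. ∎

### Proof of Proposition 8

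We use Chan's theorem [11]. Let $k\ge3$, let $G$ be a finite abelian group, and let $C$ be a proper subgroup of $G^k$ such that any two coordinates of a uniform element of $C$ are independent and uniform. Consider lists of constraints of the form

$$(X_{v_1}+g_1,\dots,X_{v_k}+g_k)\in C,$$

each on $k$ distinct variables. For every $\varepsilon>0$, it is $\mathsf{NP}$-hard to distinguish lists in which a fraction at least $1-\varepsilon$ of the constraints can be satisfied from lists in which at most a fraction $|C|/|G|^k+\varepsilon$ can.

Fix $k\ge3$. Let $G$ be the field with $q=2^k$ elements, and let $\gamma_1,\dots,\gamma_k$ be distinct elements of it. Take

$$C=\{(a+a'\gamma_1,\dots,a+a'\gamma_k):a,a'\in G\},\qquad\varepsilon=q^{2-k}.$$

This subgroup has $q^2$ elements and the required independence. By repeating the list, we may assume that its length $p$ is a multiple of 4.

For each variable $v$ that occurs in the list and each value $a$, create an attribute $b_{v,a}$. Its weight is the number $d_v$ of occurrences of $v$. An instance determines sets $S_v=\{a:b_{v,a}=1\}$. For each constraint, build a complete tree over its $kq$ attributes that outputs 1 if the constraint can be satisfied with values taken from these sets. These trees are monotone. Add one constant tree 0, so that $m=p+1$ and $\theta=p/2+1$. Then $x$ is negative and $y$ is positive. Once weights are simulated, $N\le N_0:=2^{kq+1}$.

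In the first case of Chan's theorem, some assignment satisfies at least $3p/4$ constraints. The corresponding move has size $\sum_vd_v=kp$. It extends to $y$ with margin $\Gamma=p/4\ge m/5$.

In the second case, consider any contrastive explanation, and write its size as $\rho kp$. Then $\sum_vd_v|S_v|\le\rho kp$. So for at most $p/4$ constraints do the $k$ sets have total size above $4\rho k$. Hence at least $p/4$ constraints both have a tree that outputs 1 and satisfy $\prod_i|S_{v_i}|\le(4\rho)^k$, by the inequality of arithmetic and geometric means. Choosing each $X_v$ independently and uniformly in $S_v$, or arbitrarily if $S_v$ is empty, shows that

$$\tfrac14(4\rho)^{-k}\le2q^{2-k}.$$

Since $8q^2\le8^k$, this gives $(4\rho)^k\ge(q/8)^k$, that is, $\rho\ge q/32$.

Finally, $\log N_0<2kq$ and $\log\log N_0\ge k$, so the ratio in the statement is below $q/32$. An algorithm achieving it, stopped after a suitable polynomial time, would distinguish the two cases with bounded error. ∎

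### Proof of Proposition 9

We may assume that the $p$ sets are nonempty and that $1\le k\le p$. Use one Boolean attribute per element. For each set, take a tree computing the conjunction of its elements. Add $p-k$ constant trees 1 and $k-1$ constant trees 0. This monotone forest has $2p-1$ trees, and it outputs 1 exactly when the true attributes contain at least $k$ of the sets. The contrastive explanations for the all-false instance therefore correspond to the supersets of unions of $k$ sets, with the same sizes. ∎
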